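# POLYNOMIAL LOWER BOUNDS ON THE NUMBER OF SVDs NEEDED TO RECOVER A CORRUPTED LOW-RANK MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical PCA costs one singular value decomposition (SVD). Its convex robust counterpart is usually solved with one SVD per iteration, and on random data the number of iterations hardly depends on the dimension. This paper proves, without complexity assumptions, that no SVD-based algorithm behaves this way on all exactly recoverable $n\times n$ inputs. Any algorithm built from exact SVDs, linear solves, rational operations and comparisons needs $\Omega(\sqrt{n/\log n})$ rounds to find the low-rank part to constant relative error. For thresholding algorithms, $\Omega(\sqrt n)$ iterations are needed on inputs with entries in $\{0,\pm1,\pm2\}$, and the $O(k^{-2})$ rate of the accelerated proximal gradient method is optimal. Finally, for some $c>0$, that method and the inexact augmented Lagrangian method can need $n^{c}$ iterations merely to come within a factor $n^{c}$ of the optimal value, under any monotone continuation schedule.

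**Key words.** Robust principal component analysis, nuclear norm minimization, lower bounds, algebraic computation, uncertainty principles.

**AMS subject classifications.** 15A60, 68Q17, 90C25, 90C60

## 1. Introduction.

Principal Component Analysis (PCA) finds the best low-rank approximation of a data matrix from a single SVD. When some entries are grossly wrong, it is commonly replaced by the convex program known as Robust PCA:

$$f^*=\min_A f(A),\qquad f(A)\doteq\|A\|_*+\lambda|D-A|_1. \tag{1.1}$$

Here $D\in\mathbb R^{n\times n}$, $\|\cdot\|_*$ is the nuclear norm, and $|\cdot|_p$ is the entrywise $\ell^p$ norm. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and always use the standard weight $\lambda=n^{-1/2}$. Under incoherence assumptions, programs of this form separate a low-rank matrix from sparse errors exactly [6, 7]. We call $D$ *exactly recoverable* if (1.1) has a unique minimizer $L$, the rank of $L$ is at most $n/32$, and $S=D-L$ has at most $n^2/32$ nonzero entries.

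Lin, Ganesh, Wright, Wu, Chen and Ma [15] gave two fast algorithms for (1.1). One ascends the dual. The other applies the accelerated proximal gradient (APG) method, with decreasing $\mu$, to

$$F(A,E)\doteq\mu\|A\|_*+\mu\lambda|E|_1+\tfrac12\|D-A-E\|_F^2. \tag{1.2}$$

On random inputs of dimension 100 to 2,000, APG took between 126 and 132 iterations. The authors asked why this number is so stable, whether full SVDs can be avoided, and how well the problem parallelizes. Behind these questions lies a basic one: whenever (1.1) succeeds, does it cost only a bounded number of classical PCAs?

Later work gives positive evidence. The inexact augmented Lagrangian method [14] is faster still in practice. Geometric convergence has been proved up to statistical error [1], and for nonconvex methods when the errors are sufficiently sparse [19, 24].

The known negative results do not answer the question. Oracle lower bounds [18, 23] let an adversary design the objective, whereas both norms in (1.1) are fixed and known. The hardness results of [9, 10] concern nonconvex problems with rank constraints. Reductions between convex programs, such as [8], give only conditional bounds. Matrix-vector lower bounds, such as [25], concern the cost of a single PCA.

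In this paper we answer the question negatively. Section 2 proves the main result, a polynomial lower bound for all algebraic algorithms that have an exact SVD as a primitive. Its instances are very sensitive to perturbation, so Section 3 treats thresholding algorithms on instances with small integer entries. Section 4 shows that for the standard solvers even a crude approximation of $f^*$ takes polynomially many iterations. We know of no earlier lower bound for (1.1) that grows with $n$ in any of these three settings. Section 5 discusses what remains open.

## 2. The Algebraic Approach.

We follow the strategy of Mulmuley [16], who proved parallel lower bounds by comparing the breakpoints of a parametric problem with those an algorithm can produce. Exponentially many breakpoints in parametric linear programming go back to Murty [17], and Telgarsky [22] used the iterated tent map for a similar purpose.

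The difficulty here is that one exact SVD can multiply algebraic degrees by $2^{\Theta(n\log n)}$. A family of instances with $2^{O(n)}$ breakpoints would therefore prove nothing. We construct a family with $2^{\Omega(n^2)}$ oscillations, each of which moves $L$ by a constant fraction of its norm.

### 2.1. General Formulation.

Fix a constant $b\ge1$ and an integer $r$ with $1\le r\le n^b$. An algorithm has a memory of real numbers, which initially holds $D$.

**Model 1 (One Algebraic Round)**

1. Store the values of at most $n^b$ rational functions of the memory. They have degree at most $n^b$ and arbitrary real coefficients. Division by zero returns $0$.
2. Choose at most $r$ monic polynomials of degree at most $n^b$ with coefficients in memory. For each, store its $j$-th largest distinct real root for a chosen $j$, or $0$ if there is none.
3. Read the signs of all stored numbers.

Every choice, including which cells form the output, may depend arbitrarily on $n$ and on the signs read so far. A randomized algorithm is a probability distribution over such algorithms.

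For suitable $b$, a constant number of rounds suffices to threshold or sort entries, to multiply matrices, or to solve an $n^2\times n^2$ Newton system. The same holds for computing $r$ leading singular triplets exactly. Indeed, the squared singular values are roots of a characteristic polynomial. Ranks can be read from the signs of coefficients of characteristic polynomials, after which orthonormal bases are given by determinant formulae and square roots. In particular, for $r=n$ classical PCA takes $O(1)$ rounds, however ill-conditioned the input, and so does one APG iteration.

THEOREM 2.1. *There is an absolute constant $\varepsilon_0>0$, and for every $b$ a constant $c>0$, with the following property. Let $n$ be a sufficiently large power of $4$. Suppose that a randomized algorithm with $T$ rounds returns, for every exactly recoverable $D$ and with probability at least $2/3$, a matrix $\hat A$ with $\|\hat A-L\|_F\le\varepsilon_0\|L\|_F$. Then*

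$$T\ge \frac{c\,n}{\sqrt{r\log n}}. \tag{2.1}$$

So $\Omega(\sqrt{n/\log n})$ rounds are needed with full SVDs. With only linear solves and a bounded number of singular vectors per round, $\Omega(n/\sqrt{\log n})$ rounds are needed.

### 2.2. Robust PCA with an Oscillating Solution.

We first show that (1.1) can impose $\Theta(n^2)$ separate inequalities. Let $n_0$ be a power of $4$ and $n=256n_0$. Let $P,Q\in\mathbb R^{n_0\times m_0}$ both have the identity matrix as their first $m_0$ rows. Given $\Lambda^\pm\in\mathbb R^{n_0\times n_0}$, define

$$\mathcal K\doteq\{K\in\mathbb R^{m_0\times m_0}:\ \|K\|_2\le1,\ \ \Lambda^-\le PKQ^T\le\Lambda^+\}, \tag{2.2}$$

where the matrix inequalities are entrywise.

PROPOSITION 2.2. *Let $B\ge\|P\|_2\|Q\|_2$ and suppose $\mathcal K\neq\emptyset$. There is an $n\times n$ matrix $D$, depending linearly on $(PP^T,QQ^T,\Lambda^-,\Lambda^+,B)$, for which the minimizers of (1.1) are in bijection with $\mathcal K$. The minimizer $L$ corresponding to $K$ contains $K$ as a submatrix in a fixed position. Moreover, $\operatorname{rank}L\le n/128$, the matrix $D-L$ has at most $n^2/32$ nonzero entries, and $\|L\|_F\le3\sqrt n\,(\|P\|_2^2+\|Q\|_2^2)$.*

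*Proof.* See Appendix A.1. ∎

Next let $\tau(x)=2|x|-1$ be the tent map of $[-1,1]$. For $s\in[-1,1]$, consider the following linear system, in which $1\le i\le N$:

$$\begin{aligned}
&x_i+1\mp2x_{i-1}\ge0,\qquad y_i^\pm\ge0,\\
&y_i^++y_i^-=1+\tfrac12(y_{i+1}^+-y_{i+1}^-),\qquad 4z_i=x_i+y_i^++y_i^-+z_{i+1},\\
&x_0=s,\qquad y^\pm_{N+1}=z_{N+1}=0,\qquad 2z_1=s\,(y_1^+-y_1^-).
\end{aligned}\tag{2.3}$$

LEMMA 2.3. *If $|\tau^N(s)|<1$, then (2.3) has exactly one solution. It satisfies $x_i=\tau^i(s)$, and all its coordinates lie in $[-2,2]$.*

*Proof.* Put $g_i^\pm=x_i+1\mp2x_{i-1}$. The two recurrences and the boundary values give

$$\sum_{i=1}^N4^{-i}(y_i^+g_i^++y_i^-g_i^-)=\sum_{i=1}^N4^{-i}(x_i+y_i^++y_i^-)-\frac s2(y_1^+-y_1^-)=z_1-\frac s2(y_1^+-y_1^-).$$

Given the other constraints, the last equation of (2.3) therefore says that every product $y_i^\pm g_i^\pm$ vanishes.

Backward induction shows that $0<y_i^++y_i^-<2$. Hence one of $g_i^\pm$ is zero. Since both are nonnegative, $x_i=\tau(x_{i-1})$. None of $x_0,\dots,x_{N-1}$ is zero, because otherwise $|x_N|=1$. So exactly one of $g_i^\pm$ is positive, and the corresponding $y_i^\pm$ vanishes. The recurrences now determine all remaining variables backwards, with $|z_i|\le1$. The values so obtained satisfy (2.3). ∎

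PROPOSITION 2.4. *For every sufficiently large power $n$ of $4$ there are an integer $N=\Omega(n^2)$, a matrix $D(s)$ whose entries are polynomials of degree at most $2$, and a linear functional $\ell$, with the following property. If $|\tau^N(s)|<1$, then $D(s)$ is exactly recoverable, and every $\hat A$ with $\|\hat A-L(s)\|_F\le\varepsilon_0\|L(s)\|_F$ satisfies $|\ell(\hat A)-\tau^N(s)|<1/2$.*

*Proof.* Let $N=2m^2-2$ and $m_0=9m$, with $m$ to be chosen. Each constraint in (2.2) restricts a number $p^TKq$ to an interval, where $p^T$ is a row of $P$ and $q^T$ is a row of $Q$. We must express $\Theta(m^2)$ constraints using only $O(m)$ vectors on each side.

Use the identity rows to force $K=\operatorname{diag}(K_1,\dots,K_9)$, with blocks of order $m$ and with $K_9$ diagonal. Index each block by $0,\dots,m-1$, and let $e_{j,u}$ be the $u$-th coordinate vector of block $j$.

For $0\le i\le N+1$ write $\lfloor i/2\rfloor=um+v$ with $0\le u,v<m$. Place $(x_i,y_i^+,y_i^-,z_i)/(2m)$ in position $(u,v)$ of $K_1,\dots,K_4$ if $i$ is even, and of $K_5,\dots,K_8$ if $i$ is odd. Fix the unused variables $y_0^\pm,z_0,x_{N+1}$ at zero.

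Every constraint of (2.3) involves at most two consecutive indices, and so at most one entry of each block. Its linear form can be written

$$\sum_jc_jK_j(u_j,v_j)=p^TKq,\qquad p=\sum_je_{j,u_j},\quad q=\sum_jc_je_{j,v_j}.$$

There are $O(1)$ coefficient patterns $(c_j)$, and they are affine in $s$. From one index $i$ to the next, each of $u$ and $v$ increases by $0$ or $1$ modulo $m$. Hence only $O(m)$ vectors $p$ and $q$ occur, and each coordinate appears in $O(1)$ of them.

Finally, force $K_9=x_NI$. To do so, impose $(e_{9,u}+e_{9,u+1})^TK(e_{9,u}-e_{9,u+1})=0$ for $u<m-1$, and equate $K_9(0,0)/(2m)$ with the entry that holds $x_N/(2m)$.

Append all these vectors to $P$ and $Q$. Both matrices have $O(m)$ rows, with $O(1)$ nonzero entries, of bounded size, in every row and column. Their spectral norms are thus bounded by an absolute constant. Take $B$ to be a large constant, and set all unspecified bounds to $\pm B$, which imposes nothing. Choose $m=\Theta(n)$ so that there are at most $n_0$ rows, and pad with zero rows.

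By Lemma 2.3 the linear constraints have one solution. It has $\|K\|_2\le1$, because the entries of $K_1,\dots,K_8$ are at most $1/m$ in absolute value and $|x_N|\le1$. Proposition 2.2 now gives an exactly recoverable $D(s)$ of degree at most $2$ in $s$.

Let $\ell$ average the $m$ entries at which $L(s)$ contains the diagonal of $K_9$. Then $\ell(L(s))=\tau^N(s)$ and $|\ell(Z)|\le\|Z\|_F/\sqrt m$ for all $Z$. Since $\|L(s)\|_F=O(\sqrt m)$, a small absolute constant $\varepsilon_0$ suffices. ∎

### 2.3. Counting Oscillations.

It remains to bound how often the output of an algorithm can change sign along this family.

LEMMA 2.5. *Run a deterministic algorithm for $T\le n$ rounds on an input whose entries are polynomials of degree at most $2$ in $s$. One can remove $2^{O(T^2r\log n)}$ points from $(-1,1)$ so that all signs read by the algorithm are constant on each remaining interval. The implied constant depends only on $b$.*

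*Proof.* See Appendix A.2. ∎

*Proof of Theorem 2.1.* We may assume $T<n$. The map $\tau^N$ sends each of $2^N$ consecutive intervals linearly onto $[-1,1]$. So there are points $s_1<\dots<s_{2^N}$ in $(-1,1)$ with $\tau^N(s_j)=(-1)^j/2$.

By averaging, some deterministic algorithm succeeds on at least two thirds of the inputs $D(s_j)$. It then succeeds on both members of at least $2^N/6$ of the pairs $(s_{2j-1},s_{2j})$. Add one round that reads the sign of $\ell(\hat A)$. By Proposition 2.4 this sign differs at the two members of each such pair, so $[s_{2j-1},s_{2j}]$ contains a removed point. Lemma 2.5 gives $2^N/6\le2^{O((T+1)^2r\log n)}$. Since $N=\Omega(n^2)$, this proves (2.1), after decreasing $c$ if necessary. ∎

## 3. The Locality Approach.

Practical solvers alternate between operations on singular values and operations on entries. For them we obtain an explicit bound on much simpler inputs.

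### 3.1. General Formulation.

Start from $\mathcal V_0=\operatorname{span}\{D\}$, and obtain $\mathcal V_{k+1}$ from $\mathcal V_k$ as follows.

**Model 2 (One Thresholding Iteration)**

1. Enlarge the space to the smallest linear space closed under $(X,Y,Z)\mapsto XY^TZ$, and under $U\Sigma V^T\mapsto U\phi(\Sigma)V^T$ for every SVD and every odd function $\phi$.
2. Enlarge the result to the smallest linear space closed under entrywise application of every odd function $\phi:\mathbb R^j\to\mathbb R$, $j\ge1$.

One iteration may contain any number of SVDs. All thresholds and coefficients may be chosen with knowledge of the solution. The $k$-th iterates of APG and of the inexact method of [14] lie in $\mathcal V_k$ for every choice of parameters.

The model also contains the dual method of [15], with one iteration for each pair of cone projections. To see this, let $W=U_dV_d^T$ be formed from the top singular vectors of the dual iterate. The spectral cone projection of $X$ is $\frac12(M+W\operatorname{sgn}(M)^TM)$, where $M=\frac12(WW^TXW^TW+WX^TW)$ and $\operatorname{sgn}$ acts on singular values.

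THEOREM 3.1. *Let $n$ be a power of $4$ and $1\le k\le\sqrt n/64$. There is an exactly recoverable $D$, with all entries of $\sqrt nD$ in $\{0,\pm1,\pm2\}$, such that every $A\in\mathcal V_k$ satisfies*

$$\|A-L\|_F\ge\tfrac12\|L\|_F\qquad\text{and}\qquad f(A)\ge\Big(1+\frac1{20k}\Big)f^*. \tag{3.1}$$

*Moreover, for $\mu=1/(40k)$ there is a minimizer $X^*=(A^*,E^*)$ of (1.2) such that*

$$F(A,E)-F(X^*)\ge\frac{\|X^*\|_F^2}{12800\,k^2}\qquad\text{for all }A,E\in\mathcal V_k. \tag{3.2}$$

For fixed $\mu$, APG started at zero achieves $O(\|X^*\|_F^2/k^2)$ [4, 15]. Thus (3.2) shows that, in this range of $k$, it is optimal in Model 2 up to a constant factor.

The proof makes (1.1) simulate minimum vertex cover on a path. There, as is familiar from distributed computing [12], information has to travel from the endpoints. Related finite-propagation arguments appear in Nesterov's lower bound [18] and in the analysis of walk refinement for graphs [13].

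### 3.2. Robust PCA on Two Paths.

Let $d=\sqrt n$, and let $G$ be the vector space over $\mathbb F_2$ with $d$ elements. Write $\chi_b(x)=(-1)^{b\cdot x}$, and let $T_a$ be the permutation matrix of translation by $a$. Set

$$\Pi_b=\chi_b\chi_b^T/d,\qquad V_{ab}=T_a\otimes\Pi_b.$$

The matrices $V_{ab}$ are mutually orthogonal, and $\|V_{ab}\|_F^2=d$.

Regard pairs $(a,b)$ as edges between a left and a right copy of $G$. Fix a graph of maximum degree two, and let $\mathcal W$ be the span of the $V_e$ over its edges. Take $X=\sum c_eV_e\in\mathcal W$. At any vertex, let $c,c'$ be the coefficients of its edges, with $c'=0$ at degree one.

- At a left vertex $a$ with neighbors $b,b'$, the blocks $(x,x')$ of $X$ with $x+x'=a$ have entries $(c\chi_b(w)+c'\chi_{b'}(w))/d$. Every $w\in G$ occurs equally often.
- At a right vertex $b$ with neighbors $a,a'$, the symmetric matrix $X$ has eigenvalue $c\chi_a(w)+c'\chi_{a'}(w)$ on the vector $\chi_w\otimes\chi_b$.

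All other entries and eigenvalues vanish. Since $\frac12(|c+c'|+|c-c'|)=\max(|c|,|c'|)$, we get

$$\lambda|X|_1=d\sum_{\rm left}\max(|c|,|c'|),\qquad\|X\|_*=d\sum_{\rm right}\max(|c|,|c'|). \tag{3.3}$$

Let $m=4k\le d/16$. Our graph consists of two disjoint paths with $2m$ edges each. The first has both ends on the left, and the second has both ends on the right. Fix a hyperplane $G_0\subset G$. Choose the left vertices of the second path in $G_0$, and those of the first alternately inside and outside $G_0$.

Let $L$ and $S$ be the sums of the $V_e$ over the first and second path, and put $D=L+S$. Then $L$ has rank $md/2\le n/32$, and $S$ has $md/2$ nonzero entries in each row and column.

LEMMA 3.2. *The matrix $L$ is the unique minimizer of (1.1), and $f^*=2md$.*

*Proof.* Number the edges along each path, and put

$$y_{2i-1}=\frac{m+1-i}{m+1},\qquad y_{2i}=\frac i{m+1},\qquad Y=\sum_ey_eV_e.$$

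The weights sum to $1$ at the right vertices of the first path and the left vertices of the second. At all other vertices, which we call *slack*, they sum to $m/(m+1)$. Hence $\|Y\|_2\le1$ and $|Y|_\infty\le\lambda$. For all $A$ this gives $f(A)\ge\langle Y,D\rangle=2md=f(L)$.

Let $A$ be any minimizer and $Z=A-L$. Both $D-A$ and $S$ vanish wherever $|Y_{ij}|<\lambda$. So $Z$, and hence each $Z_b=(I\otimes\Pi_b)Z$, is supported on blocks with $x+x'\in G_0$.

The columns of $A$ and $L$ lie in the top singular space of $Y$. This space is spanned by the vectors $\chi_w\otimes\chi_b$, where $b$ is a right vertex of the first path and its neighbors satisfy $\chi_w(a+a')=1$. So $Z_b=0$ unless $b$ is such a vertex, and in that case $(T_{a+a'}\otimes I)Z_b=Z_b$. Since $a+a'\notin G_0$, the two sides have disjoint supports. Thus every $Z_b$ vanishes, and $Z=0$. ∎

### 3.3. Finite Speed of Propagation.

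For a set $M$ of edges, let $\mathcal W(M)$ consist of the elements of $\mathcal W$ whose coefficients are all equal on $M$.

LEMMA 3.3. *We have $\mathcal V_k\subset\mathcal W(M)$ for a set $M$ containing at least $m$ edges of each path.*

*Proof.* Apply an odd function $\phi$ entrywise to elements of $\mathcal W$. At each left vertex, the result has coefficients $\tilde c,\tilde c'$ given by

$$\tilde c\pm\tilde c'=d\,\phi\big((c\pm c')/d\big),$$

where $c,c'$ are vectors if $\phi$ has several arguments. If $c'=0$, then $\tilde c'=0$. If $c=c'=\gamma$, then $\tilde c=\tilde c'=\frac d2\phi(2\gamma/d)$. So $\mathcal W(M)$ is closed under step 2 whenever $M$ is a union of edge pairs at left vertices of degree two.

The operations of step 1 act on $\mathcal W$ as odd functions of the eigenvalues. The same statement therefore holds for step 1 and right vertices.

Initially $M$ contains all edges. Before each step, deleting at most one edge from each end of each path gives $M$ the required form. After $2k$ steps, each path retains at least $2m-4k=m$ edges. ∎

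*Proof of Theorem 3.1.* Let $A,E\in\mathcal V_k$ have common coefficients $\gamma,\gamma'$ on $M$. Then

$$\|A-L\|_F^2\ge md\big((1-\gamma)^2+\gamma^2\big)\ge md/2=\|L\|_F^2/4.$$

By (3.3), the quantity $\Gamma\doteq\|A\|_*+\lambda|E|_1-\langle Y,A+E\rangle$ is a sum of nonnegative vertex terms. A slack vertex contributes at least $d\max(|c|,|c'|)/(m+1)$, where the coefficients are those of $A$ on the right and of $E$ on the left. The set $M$ meets at least $m/2$ slack vertices of each path. As $m\ge4$,

$$\Gamma\ge\tfrac25d\,(|\gamma|+|\gamma'|). \tag{3.4}$$

For $E=D-A$ we have $\gamma'=1-\gamma$, so $f(A)-f^*=\Gamma\ge2d/5=f^*/(20k)$. This proves (3.1).

Now let $R=D-A-E$ and $\mu=1/(10m)$. Since $\|Y\|_F^2\le2md$,

$$F(A,E)-F(L,S)=\mu\Gamma+\tfrac12\|R-\mu Y\|_F^2-\tfrac12\mu^2\|Y\|_F^2\ge\mu\Gamma+\tfrac12\|R-\mu Y\|_F^2-\frac d{100m}.$$

If $|\gamma|+|\gamma'|\ge1/2$, then $\mu\Gamma\ge d/(50m)$ by (3.4). Otherwise the coefficients of $R-\mu Y$ on $M$ exceed $2/5$, and the quadratic term exceeds $d/(50m)$. In both cases $F(A,E)-\min F\ge d/(100m)$.

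Proximal gradient iterates started at zero remain in $\mathcal W\times\mathcal W$, so $F$ has a minimizer there. Clip its coefficients to $[0,1]$. This does not increase the norms (3.3). Nor does it increase the residual, because clipping is $1$-Lipschitz and commutes with $t\mapsto1-t$. The resulting minimizer has $\|X^*\|_F^2\le8md$, and (3.2) follows. ∎

## 4. The Analytic Approach.

The preceding instances leave open the possibility that a few iterations always give a nearly optimal objective value. We now exclude this for the standard solvers, by showing that every good decomposition may be polynomially larger than the data.

THEOREM 4.1. *There is an absolute constant $c>0$ such that, for every sufficiently large $n=2^h$, some nonzero $D\in\mathbb R^{n\times n}$ satisfies*

$$\frac{f(A)}{f^*}\Big(1+\frac{2\|A\|_F}{\|D\|_F}\Big)\ge n^{c}\qquad\text{for all }A. \tag{4.1}$$

The matrix $D$ is a derivative of a curve through a Hadamard matrix. Unexpected low-rank plus sparse decompositions of Hadamard matrices are known from the study of rigidity [2], but we need control of norms rather than of ranks and supports. We obtain it from a local version of the Phragmén–Lindelöf argument behind Hardy's uncertainty principle [11].

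LEMMA 4.2. *For each $\alpha\in(0,1/10)$ there is $\rho\in(0,1/2)$ with the following property. If $u$ is subharmonic on $\mathbb C$ and $u(x+iy)\le\min(x^2,y^2)$ for $|x+iy|\le1/2$, then $u\le\alpha\rho^2$ on the circle of radius $\rho$ about $0$.*

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 4.1.* Define real matrices $D_j$ by

$$\Phi(\zeta)\doteq\begin{pmatrix}1+\zeta&\zeta-1\\1-\zeta&1+\zeta\end{pmatrix}^{\otimes h}=\sum_{j=0}^h\zeta^jD_j.$$

The $2\times2$ factor is diagonal in a fixed unitary basis, with eigenvalues $(1\pm i)(1\mp i\zeta)$. Let $e_j$ be the $j$-th elementary symmetric polynomial in $h$ independent uniform signs. Then the absolute value of a random entry of $D_j$ has the law of $|e_j|$. So does a random singular value of $D_j/\sqrt n$.

Put $\beta^2=\mathbb Ee_j^2=\binom hj$. Bonami's inequality [20, Chapter 9] states that $\mathbb Eg^4\le9^j(\mathbb Eg^2)^2$ for every polynomial $g$ of degree $j$ in such signs. Hence $\mathbb Ee_j^4\le9^j\beta^4$.

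*Small decompositions are expensive.* Let $D=D_j=A+E$, so that $\|D\|_F=n\beta$. For vectors, Hölder's inequality gives $\langle v,w\rangle\le|v|_4(|w|_1|w|_2)^{1/2}$, and the same holds for Schatten norms. Therefore

$$\begin{aligned}
n^2\beta^2=\langle D,A\rangle+\langle D,E\rangle&\le3^{j/2}\beta n^{3/4}\Big[(\|A\|_*\|A\|_F)^{1/2}+(\lambda|E|_1\|E\|_F)^{1/2}\Big]\\
&\le3^{j/2}\beta n^{3/4}\big[f(A)(\|A\|_F+\|E\|_F)\big]^{1/2}.
\end{aligned}$$

Since $\|E\|_F\le\|D\|_F+\|A\|_F$, it follows that

$$f(A)\big(1+2\|A\|_F/\|D\|_F\big)\ge3^{-j}\beta n^{3/2}. \tag{4.2}$$

*Some decomposition is cheap.* On complex matrices define the norm

$$\nu(X)=n^{-3/2}\min_A\big(\|A\|_*+\lambda|X-A|_1\big).$$

Taking real parts shows that $f^*=n^{3/2}\nu(D)$. Let $a(\zeta)=\frac12(|1+\zeta|+|1-\zeta|)$. The choices $A=0$ and $A=\Phi(\zeta)$ give

$$\nu(\Phi(\zeta))\le\min\big(a(\zeta),a(i\zeta)\big)^h.$$

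For $\zeta=x+iy$ with $|\zeta|\le1/2$ we have $a(\zeta)\le1+y^2/(2-2x^2)\le1+y^2$. The logarithm of a norm of a holomorphic function is subharmonic. So Lemma 4.2 applies to $u=h^{-1}\log\nu(\Phi)$.

Take $\alpha=10^{-5}$ and $j=\lceil\alpha\rho^2h\rceil$. For large $h$ we have $j\le2\alpha\rho^2h$, and thus $\beta\ge(h/j)^{j/2}\ge(2\alpha\rho^2)^{-j/2}$. Cauchy's formula on $|\zeta|=\rho$ gives

$$\nu(D_j)\le\rho^{-j}e^{\alpha\rho^2h}\le(e/\rho)^j\le\big(e\sqrt{2\alpha}\big)^j\beta\le27^{-j}\beta.$$

Dividing (4.2) by $f^*$ shows that the left side of (4.1) is at least $9^j\ge n^{\alpha\rho^2}$. ∎

Continuation cannot make the iterates grow quickly enough to reach such a decomposition.

PROPOSITION 4.3. *Consider APG [15, Algorithm 2] with any nonincreasing sequence $\mu_k>0$, or the inexact augmented Lagrangian method [14] with any nondecreasing positive penalties, started at zero. Then $\|A_k\|_F\le2k\|D\|_F$.*

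*Proof.* See Appendix A.4. ∎

COROLLARY 4.4. *On the matrix of Theorem 4.1, both methods satisfy $f(A_k)\ge n^cf^*/(5k)$ for every $k\ge1$ and every such schedule.*

*Proof.* Insert Proposition 4.3 into (4.1). ∎

## 5. Discussions.

Exact recovery does not imply fast recovery. Measured in SVDs, Robust PCA is polynomially harder than classical PCA, even when the rank and the fraction of errors are below those in the experiments of [15]. Any explanation of the stable iteration counts seen there must use further properties of the data, such as their randomness. Theorem 2.1 also rules out polylogarithmic parallel depth in Model 1, for primal, dual and second-order methods alike.

The results have limits. Theorem 2.1 concerns computation on real numbers without bit operations, and its instances carry a parameter with $\Theta(n^2)$ bits. Theorem 3.1 avoids such precision, but restricts the operations. The exponent that our proof gives in Theorem 4.1 is extremely small, so that theorem says nothing about practical dimensions.

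We do not know whether $\sqrt n$ is the true order in either model. It is also open whether some algorithm in Model 2, necessarily with rapidly growing iterates, approximates $f^*$ within a constant factor in polylogarithmically many iterations.

## Appendix A. Proofs of the Auxiliary Results.

### A.1. Imposing Inequalities through Robust PCA.

This section proves Proposition 2.2. The idea is to fix a dual feasible point and place $D$ in its normal cone, whose two parts are described in [15, Appendix A.3].

*Proof.* Let $H$ be the symmetric orthogonal Hadamard matrix of order $n_0$, with entries $\pm n_0^{-1/2}$. Let $J$ be the all-ones matrix of order $32$, and let $e\in\mathbb R^{32}$ be the unit vector with equal positive entries. Let $\Sigma$ be the Kronecker product of a $\pm1$ Hadamard matrix of order $16$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Then $\Sigma e=\Sigma^Te=0$ and $\|\Sigma\|_2=8$. Padding with zeros wherever needed, define

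$$Y=\begin{pmatrix}H\otimes J/32&H\otimes\Sigma/16\\H\otimes\Sigma/16&H\otimes J/32\end{pmatrix},\qquad U=\operatorname{diag}(I,H)\otimes e,\qquad V=\operatorname{diag}(H,I)\otimes e.$$

The entries of $Y$ have modulus $\lambda/2$ in its diagonal blocks and $\lambda$ in its off-diagonal blocks. Also $Y=UV^T+W$, where $U^TW=0$, $WV=0$ and $\|W\|_2=1/2$.

Give $D$ the diagonal blocks $(PP^TH)\otimes J$ and $(HQQ^T)\otimes J$. In the $32\times32$ tile $(i,j)$ of the upper right block, put $\Lambda^+_{ij}$ where $Y$ is positive and $\Lambda^-_{ij}$ where $Y$ is negative. In the lower left block, put $B$ times the entrywise sign of $Y$. All other entries are zero.

We have $f(A)\ge\langle Y,D\rangle$, with equality exactly when

$$\|A\|_*=\langle Y,A\rangle\qquad\text{and}\qquad\lambda|D-A|_1=\langle Y,D-A\rangle. \tag{A.1}$$

The first condition says that, for some symmetric $X\succeq0$ of order $2n_0$,

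$$A=32\,UXV^T=\begin{pmatrix}X_{11}H&X_{12}\\HX_{21}H&HX_{22}\end{pmatrix}\otimes J.$$

The second says that $D-A$ vanishes outside the two off-diagonal blocks, and is zero or has the sign of $Y$ inside them. Every tile of these blocks contains both signs. So the second condition becomes

$$X_{11}=PP^T,\qquad X_{22}=QQ^T,\qquad\Lambda^-\le X_{12}\le\Lambda^+,\qquad|HX_{21}H|_\infty\le B.$$

A symmetric matrix with these diagonal blocks is positive semidefinite if and only if $X_{12}=PKQ^T$ for some $K$ with $\|K\|_2\le1$ [5, Section 1.3]. This $K$ is the upper left corner of $X_{12}$, and the bound by $B$ then holds automatically. Thus the solutions of (A.1) are in bijection with $\mathcal K$. Since $\mathcal K\ne\emptyset$, they are exactly the minimizers.

Finally, $\operatorname{rank}A\le2n_0=n/128$, and the two off-diagonal blocks contain $2(32n_0)^2=n^2/32$ entries. The norm bound follows from $\|A\|_F=32\|X\|_F\le32\sqrt{2n_0}\,(\|X_{11}\|_2+\|X_{22}\|_2)$. ∎

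### A.2. Sign Changes of an Algebraic Algorithm.

This section proves Lemma 2.5. We use two facts about a finite extension $\mathbb F$ of $\mathbb R(s)$, with degrees of places taken over $\mathbb R$ [21, Theorems 1.4.11 and 3.1.11]. First, the zero and pole divisors of a nonzero element have equal degree. Second, lifting a divisor to an extension of degree $t$ multiplies its degree by $t$.

*Proof.* We maintain a subdivision into open intervals $I$ with two properties. The signs read so far are constant on $I$. The stored numbers are analytic functions on $I$ that lie in a finite extension $\mathbb F$ of $\mathbb R(s)$, inside the field of meromorphic functions on $I$. Define

$$\Delta=\sum_v\deg(v)\,\max\Big(0,\ \max_{g\text{ stored}}\big(-v(g)\big)\Big),$$

where $v$ runs over the places of $\mathbb F$. Initially $\Delta\le2$. Distinct points of $I$ define distinct places, through the order of vanishing. So a stored function that is not identically zero has at most $\Delta$ zeros in $I$.

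In step 1, first store all numerators and denominators. This multiplies $\Delta$ by at most $n^b$. Cut $I$ at the zeros of those denominators that do not vanish identically. Each quotient has a pole divisor of degree at most $2\Delta$, so storing the quotients multiplies $\Delta$ by at most $1+2n^b$.

In step 2, we use Hermite's theorem: the number of distinct complex roots of a monic polynomial equals the rank of the Hankel matrix of its power sums [3, Chapter 4]. For each of the chosen polynomials, take a minor of largest order that does not vanish identically. It is a polynomial of degree $n^{O(1)}$ in the coefficients, so it has at most $n^{O(1)}\Delta$ zeros. Cut at these zeros.

On each remaining interval the number of distinct roots is constant. The roots therefore keep their multiplicities and do not collide. They are analytic, since a root of multiplicity $j$ is a simple root of the $(j-1)$-th derivative. Real roots stay real and keep their order, so every selected root is analytic.

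Adjoining the selected roots gives an extension of degree at most $n^{br}$, which multiplies $\Delta$ by at most that number. Storing them causes no further increase. Indeed, at every place, the pole order of a root of a monic polynomial is at most the largest pole order of a coefficient.

In step 3, cut at the zeros of all stored functions that do not vanish identically. There are $n^{O(1)}$ such functions.

Thus $\Delta\le n^{O(jr)}$ throughout round $j$, and that round cuts each interval into at most $n^{O(jr)}$ pieces. Multiplying over $j\le T$ gives $n^{O(T^2r)}$ pieces. ∎

### A.3. A Local Uncertainty Principle.

This section proves Lemma 4.2.

*Proof.* By symmetry it suffices to treat the first quadrant. Write $x+iy=te^{i\theta}$ with $t\le1/2$. If $\theta\le\alpha$ or $\theta\ge\pi/2-\alpha$, then $u\le t^2\sin^2\alpha\le\alpha t^2$.

For the remaining sector, put $p=\pi/(\pi/2-\alpha)>2$ and $\kappa=\cos(p(\pi/4-\alpha))>0$. The function

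$$v=xy\tan\alpha+\kappa^{-1}(2t)^p\cos\big(p(\theta-\pi/4)\big)$$

is harmonic there. On the two straight sides, $v\ge xy\tan\alpha=\min(x^2,y^2)\ge u$. On the arc $t=1/2$, we have $v\ge1\ge u$. The maximum principle gives

$$u\le\tfrac12t^2\tan\alpha+\kappa^{-1}(2t)^p.$$

Since $p>2$ and $\frac12\tan\alpha<\alpha$, the right side is at most $\alpha t^2$ at some small $t=\rho$ depending only on $\alpha$. ∎

### A.4. Growth of the Iterates.

This section proves Proposition 4.3. All unmarked norms are Frobenius norms.

*Proof.* For APG, write $X_k=(A_k,E_k)$, and let $Y_k=X_k+\frac{t_{k-1}-1}{t_k}(X_k-X_{k-1})$ be the extrapolated point. Here $t_{-1}=t_0=1$ and $t_k^2-t_k=t_{k-1}^2$ for $k\ge1$, so that $1\le t_k\le k+1$. Let $G_k$ be the function (1.2) with $\mu=\mu_k$, minus $\frac12\|D\|^2$. Then $G_k(0)=0$ and $G_k\le G_{k-1}$.

The proximal gradient inequality [4, Lemma 2.3], with Lipschitz constant $2$, states that for every $Z$,

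$$G_k(X_{k+1})+\|X_{k+1}-Z\|^2\le G_k(Z)+\|Y_k-Z\|^2.$$

Take $Z=(1-1/t_k)X_k$, and put $U_0=0$ and $U_{k+1}=t_kX_{k+1}-(t_k-1)X_k$. Convexity gives

$$t_k^2G_k(X_{k+1})+\|U_{k+1}\|^2\le(t_k^2-t_k)G_k(X_k)+\|U_k\|^2.$$

By induction the left side is at most zero. Since $G_k\ge-\frac12\|D\|^2$, we get $\|U_{k+1}\|\le t_k\|D\|$. As $X_{k+1}$ is a convex combination of $X_k$ and $U_{k+1}$, it follows that $\|X_k\|\le k\|D\|$.

For the augmented Lagrangian method, let $\sigma_k$ be the penalty and $\sigma_kW_k$ the multiplier. The matrix $A_{k+1}$ is obtained by soft-thresholding the singular values of $B=D-E_k+W_k$. Then $E_{k+1}$ is obtained by soft-thresholding the entries of $Z=D-A_{k+1}+W_k$, and $W_{k+1}=(\sigma_k/\sigma_{k+1})(Z-E_{k+1})$.

Soft-thresholding gives $\langle A_{k+1},B-A_{k+1}\rangle\ge0$, so $\|B-2A_{k+1}\|\le\|B\|$. Likewise $\langle E_{k+1},Z-E_{k+1}\rangle\ge0$. Put $N_k^2=\|E_k\|^2+\|W_k\|^2$. From $2Z=(D+E_k+W_k)+(B-2A_{k+1})$ we obtain

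$$N_{k+1}\le\|Z\|\le\|D\|+\tfrac12\big(\|E_k+W_k\|+\|E_k-W_k\|\big)\le\|D\|+N_k.$$

Hence $N_k\le k\|D\|$, and $\|A_{k+1}\|\le\|B\|\le(1+\sqrt2\,k)\|D\|$. ∎
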